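# Hierarchies of Weighted Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line algorithms that predict with a tree of weighted votes whose leaves are members of the target class. We ask how deep the tree must be for such an algorithm to be optimal, and what is lost when it is shallower. If the best mistake bound of any deterministic algorithm for the class is $d$, then depth $d+1$ suffices to make at most $d$ mistakes, and depth $d-O(\log d)$ can be necessary. We determine the asymptotic trade-off for smaller depths. At depth $\alpha d$ the worst-case mistake bound is $(\kappa+o(1))d$, where $\kappa\in[1,2]$ solves $\kappa(1-H(1/\kappa))=\alpha$ and $H$ is the binary entropy. Every depth that grows, but more slowly than $d$, costs a factor tending to exactly two. For a single weighted vote the factor lies between $2.40$ and $4.41$. The lower bounds hold for every rule for updating the weights.

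## 1 Introduction

We consider the on-line prediction of an unknown *target function* from a known finite class $F$ of $\{0,1\}$-valued functions. In each trial an algorithm sees an instance, guesses the value of the target there, and is then told that value. We write $\mathrm{opt}(F)$ for the smallest worst-case number of mistakes of any deterministic algorithm. This number is also called the Littlestone dimension of $F$ [Lit88].

The Weighted Majority Algorithm *WM* of Littlestone and Warmuth [LW94], applied to $F$, predicts by a weighted vote of the members of $F$. In Section 7 of their paper they consider classes in which every pattern of votes occurs at some instance. For these classes they show that *WM*, with suitable initial weights, matches any deterministic algorithm on every target function. In their conclusion they suggest placing copies of *WM* at the nodes of a tree, and wonder whether anything is gained.

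Together these two passages lead to a question about voting itself, apart from any update rule. *How many levels of weighted voting does it take to learn an arbitrary class optimally, and how many mistakes does it cost to have fewer?* We make this precise as follows.

**Algorithms of depth $h$:** *A hierarchy of depth $0$ is a member of $F$. A hierarchy of depth $h\ge1$ is a finite list of hierarchies of depth $h-1$, with non-negative weights that are not all zero. Its value at an instance is the value supported by the larger total weight. An algorithm of depth $h$ is a deterministic algorithm that chooses a hierarchy of depth $h$ before seeing each instance, and predicts with it.*

A list may have a single entry, so greater depth is never a restriction. A function may occur at many leaves, and the hierarchy may depend on the past in any way. Thus *WM* has depth one, and the trees proposed in [LW94] have depth equal to their height.

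Let $\mathrm{opt}_h(F)$ be the best mistake bound for $F$ among algorithms of depth $h$, and let
$$P(d,h)=\sup\{\mathrm{opt}_h(F):\ F\text{ finite},\ \mathrm{opt}(F)\le d\}.$$
The function $\theta(c)=c\,(1-H(1/c))$ decreases continuously and strictly from $1$ to $0$ on $[1,2]$. Let $\kappa:[0,1]\to[1,2]$ be its inverse. We prove the following.

1. $P(d,h)=d$ if $h\ge d+1$, and $P(d,h)>d$ if $h<d-1-6\log_2(d+1)$.
2. $P(d,h)/d\to\kappa(\alpha)$ if $d$ and $h$ tend to infinity with $h/d\to\alpha\in[0,1]$.
3. For fixed $h\ge2$, $P(d,h)$ lies between $(2-o(1))d$ and $(2+O(2^{-h}))d$.
4. $2.40\,d\le P(d,1)\le4.41\,d$ for large $d$, whereas $P(d,4)\le2.19\,d$.

The second statement is the main result. Some values are $\kappa(0)=2$, $\kappa(0.1)\approx1.54$, $\kappa(0.5)\approx1.15$ and $\kappa(1)=1$. So a hierarchy does have an advantage over a single vote. A few levels bring the loss close to a factor of two, and it stays there until the depth becomes proportional to $d$.

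In Section 2 we determine which predictions a hierarchy of given depth can make simultaneously. In Section 3 we prove the first statement. We also show that hierarchies extend the optimality theorem of [LW94] to all finite classes and to data with anomalies. Section 4 gives an algorithm for limited depth, and Section 5 gives the matching lower bound. Section 6 treats the single vote.

The closest earlier work is that of Hanneke, Livni and Moran [HLM21], who prove that a single majority vote achieves $O(d)$ mistakes. They also bound the number of voters, which we do not attempt. We know of no earlier lower bound above $d$ for weighted votes of unrestricted size, and of no earlier study of how the mistake bound depends on depth. Our algorithms for limited depth borrow an idea from [HLM21], also used by Chase and Mehalel [CM26]: when the desired predictions for a subclass cannot be represented, cover it by subclasses of smaller dimension. We combine this with the binomial weights of [CFHW96].

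Hierarchies of votes are known in social choice as representative systems. Fishburn [Fis71, Fis75] characterized them, and he and Keiding [Kei84] studied the number of levels needed as a function of the number of voters. That nested majorities can meet any pairwise satisfiable list of requirements is also a case of the Baker–Pixley theorem [BP75]. Our Lemma 2.2 is a quantitative statement of this kind. The effect of iterated high-margin votes on the dimension of a class is studied in [MMM25].

**Notations and assumptions:** Classes and domains are finite. Our upper bounds hold however ties are broken, and our lower bounds hold even if the algorithm breaks ties after seeing the instance.

An *example* is a pair $e=(x,b)$ of an instance and a label, and $\bar e=(x,1-b)$. A function $f$ *satisfies* $e$ if $f(x)=b$, and *violates* it otherwise. For $V\subseteq F$, the set of members of $V$ that satisfy $e$ is $V_e$.

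We put $\mathrm{opt}(\emptyset)=-1$. Clearly $\mathrm{opt}$ is monotone under inclusion. For non-empty $V$, $\mathrm{opt}(V)$ is the largest height of a complete mistake tree for $V$ [Lit88]. We use two consequences of this:

- for every $e$, at least one of $\mathrm{opt}(V_e)$ and $\mathrm{opt}(V_{\bar e})$ is less than $\mathrm{opt}(V)$;
- $V$ has a subclass $W$ of size $2^{\mathrm{opt}(V)}$ with $\mathrm{opt}(W)=\mathrm{opt}(V)$.

## 2 What a Hierarchy Can Enforce

Our lower bounds use only one property of hierarchies.

**Lemma 2.1:** *Let $Y$ be a set of instances such that every member of $F$ is $1$ on fewer than $2^{-h}|Y|$ of them. Then every hierarchy of depth $h$ is $0$ at some instance of $Y$.*

**Proof.** Descend from the root, choosing each child with probability proportional to its weight, and let $f$ be the leaf reached. At any instance, at least half of the weight of each vote agrees with its outcome. So $f$ agrees with the root with probability at least $2^{-h}$. By averaging, some $x\in Y$ has $\Pr(f(x)=1)<2^{-h}$. $\square$

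We now turn to a converse. A member of $F$ *enforces* the examples that it satisfies. A vote enforces $e$ if the children that enforce $e$ carry more than half of its weight. A hierarchy that enforces $e$ predicts the label of $e$ regardless of ties.

Call a set $S$ of examples *coherent* if any two of its members, not necessarily distinct, are satisfied by a common member of $F$.

**Lemma 2.2:** *Let $S$ be coherent, let $j\ge0$, and let $f_1,\dots,f_{2^j}\in F$. Then some hierarchy of depth $j+1$ enforces every example of $S$ that is satisfied by at least one $f_i$.*

**Proof.** We may assume that $S$ is non-empty. Call $A\subseteq S$ *extendable at depth $r$* if for every $e\in S$ there is a hierarchy $g_{A,e}$ of depth $r$ that enforces $A\cup\{e\}$.

We first show that the set $A$ of examples of $S$ satisfied by a single $f\in F$ is extendable at depth one. Let $e\in S$ and $n=|A|$. If $n=0$, use any function that satisfies $e$. Otherwise choose, for each $a\in A$, a function $f_a$ that satisfies both $a$ and $e$. Give each $f_a$ weight $1$, and give $f$ weight $n-1$. Every example of $A\cup\{e\}$ receives at least $n$ of the total weight $2n-1$.

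Next we show that if $A$ and $B$ are extendable at depth $r$, then $U=A\cup B$ is extendable at depth $r+1$. Let $e\in S$ and $n=|U|$. For each $u\in U$, give weight $1$ to each of $g_{A,u}$ and $g_{B,u}$. In addition, give weight $n+1$ to each of $g_{A,e}$ and $g_{B,e}$. The total weight is $4n+2$, of which $e$ receives at least $2n+2$. An example $u\in A$ receives $2n+1$ from the hierarchies $g_{A,\cdot}$ and one more from $g_{B,u}$. The case $u\in B$ is symmetric.

The lemma follows by induction on $j$. $\square$

For any set $S$ of examples and any $0<\beta<1$, the minimax theorem gives one of two alternatives.

- **(A)** There is a distribution $\mu$ on $F$ under which each $e\in S$ is violated with probability less than $\beta$.
- **(B)** There is a distribution $\nu$ on $S$ such that each $f\in F$ violates examples of total $\nu$-weight at least $\beta$.

For $h\ge2$ define
$$\beta_h=\max\left(\tfrac12,\ 2^{-2^{3-h}}\right),$$
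and note that $1-\beta_h\le2^{3-h}$.

**Lemma 2.3:** *Let $S$ be coherent and $h\ge2$. Either a hierarchy of depth $h-1$ enforces all of $S$, or (B) holds with $\beta=\beta_h$.*

**Proof.** Suppose that (A) holds. If $h=2$, the vote with weights $\mu$ enforces $S$.

If $h\ge3$, draw $2^{h-3}$ functions independently from $\mu$ and form the hierarchy of depth $h-2$ given by Lemma 2.2. It fails to enforce a given $e\in S$ with probability less than $\beta_h^{2^{h-3}}=\frac12$. So the vote of all these hierarchies, weighted by their probabilities, enforces $S$. $\square$

We apply these lemmas to the predictions that an optimal algorithm has to make. For non-empty $V\subseteq F$, let $S(V)$ be the set of examples $e$ with $\mathrm{opt}(V_e)=\mathrm{opt}(V)$.

**Lemma 2.4:** *The set $S(V)$ is coherent, and there are $2^{\mathrm{opt}(V)}$ functions such that each example of $S(V)$ is satisfied by one of them.*

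**Proof.** If $e\in S(V)$ then $\mathrm{opt}(V_{\bar e})<\mathrm{opt}(V)$. So every $W\subseteq V$ with $\mathrm{opt}(W)=\mathrm{opt}(V)$ has a member outside $V_{\bar e}$, and that member satisfies $e$. Taking $W=V_{e'}$ for $e'\in S(V)$ gives coherence. Taking $W$ of size $2^{\mathrm{opt}(V)}$ gives the second claim. $\square$

## 3 Deep Hierarchies

In this section we show that sufficiently deep hierarchies lose nothing at all.

**Theorem 3.1:** *If $\mathrm{opt}(F)=d$, then $\mathrm{opt}_{d+1}(F)=d$.*

**Proof.** Let $V$ be the set of functions consistent with the previous trials. By Lemmas 2.2 and 2.4, some hierarchy of depth $d+1$ enforces $S(V)$, and we predict with it. A mistake can occur only on an example outside $S(V)$, so it reduces $\mathrm{opt}(V)$. Since $V$ contains the target, $\mathrm{opt}(V)$ never falls below zero. $\square$

The next theorem is an analogue of Corollary 7.1 of [LW94], with no assumption on the class and with errors allowed in the data. An *anomaly* with respect to $f$ is a trial whose example $f$ violates.

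**Theorem 3.2:** *Let $A$ be any deterministic algorithm. For $f\in F$ and $\eta\ge0$, let $M(f,\eta)\le\infty$ be the supremum of the number of mistakes of $A$ on sequences with at most $\eta$ anomalies with respect to $f$. Then one algorithm of depth $\lceil\log_2|F|\rceil+1$ meets all of the bounds $M(f,\eta)$ simultaneously.*

**Proof.** Consider pairs $(m,v)$, where $m$ is an integer and $v$ assigns a non-negative integer to each $f\in F$. Call $(m,v)$ *tenable* if some deterministic algorithm guarantees
$$m+\text{mistakes}\ \le\ M\big(f,\ v(f)+\text{anomalies with respect to }f\big)$$
for every finite sequence and every $f$. The pair $(0,0)$ is tenable, and increasing $v$ preserves tenability. The empty sequence shows that a tenable pair has $m\le M(f,v(f))$ for all $f$.

Let $\chi_e$ be the indicator of the functions that violate $e$. Given a tenable pair $(m,v)$, let $S$ be the set of examples $e$ for which $(m+1,v+\chi_e)$ is not tenable. We claim that $S$ is coherent.

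Let $e,e'\in S$. An algorithm witnessing that $(m,v)$ is tenable must be correct if its first example is $e$. It therefore errs if its first example is $\bar e$, which shows that $(m+1,v+\chi_{\bar e})$ is tenable. If no function satisfied both $e$ and $e'$, we would have $\chi_{e'}\ge\chi_{\bar e}$, contradicting $e'\in S$. This proves the claim.

Our algorithm starts at $(0,0)$. It predicts with a hierarchy enforcing $S$, obtained by applying Lemma 2.2 to a list of all members of $F$, with repetitions if needed. After a mistake on $e$ it moves to $(m+1,v+\chi_e)$, which is tenable because $e\notin S$. At all times $m$ is its number of mistakes, and $v(f)$ is at most the number of anomalies with respect to $f$. $\square$

The theorem also covers masters for a pool of $n$ arbitrary algorithms: take $F$ to be the coordinate functions on $\{0,1\}^n$.

The depth in Theorem 3.1 cannot be reduced by much. The example that shows this also introduces the main device of Section 5.

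**Theorem 3.3:** *If $1\le h<d-1-6\log_2(d+1)$, then there is a class $F$ with $\mathrm{opt}(F)=d$ and $\mathrm{opt}_h(F)\ge d+1$.*

**Proof.** Choose greedily $N\ge2^d/(d+1)^6$ points $z_1,\dots,z_N\in\{0,1\}^d$ with pairwise Hamming distances at least $7$. The instances are the *names* $a\in\{1,\dots,N\}$ and the pairs $(a,s)$ with $1\le s\le d$. For each name $i$ and each $y\in\{0,1\}^d$ there is a function $f_{i,y}$, defined as follows:

- $f_{i,y}(a,s)=1$ if and only if $a=i$ and $y_s=1$;
- $f_{i,y}(a)=1$ if and only if $a=i$ or $y$ is within distance $3$ of $z_a$.

The instances $(a,1),\dots,(a,d)$ can be labeled arbitrarily, so $\mathrm{opt}(F)\ge d$. Each function is $1$ on at most two names, and $2<2^{-h}N$. By Lemma 2.1, an algorithm of depth $h$ initially predicts $0$ on some name $a$. The adversary presents $a$ with label $1$, and then forces $d$ further mistakes on $(a,1),\dots,(a,d)$.

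An unrestricted algorithm can instead predict $1$ on all names and $0$ on all pairs until its first mistake. If that mistake is on a pair, at most $2^{d-1}$ functions remain, and the Halving Algorithm makes at most $d-1$ more.

If the mistake is on a name $a$, then $y$ is within distance $d-4$ of the complement of $z_a$. The algorithm now repeats the labels it has seen and predicts $0$ elsewhere, until a mistake on a pair reveals $i$. From then on it predicts the unseen pairs $(i,s)$ according to the complement of $z_a$. After the first mistake, it errs at most twice on names, once to find $i$, and $d-4$ more times on pairs. The total is at most $d$. $\square$

## 4 Mistake Bounds for Limited Depth

Fix $h\ge2$, put $\beta=\beta_h$, and suppose that $\mathrm{opt}(F)\le d$. The algorithm of this section takes as parameters an integer $k\ge1$ and non-negative numbers $G_t(j)$, for $t\ge0$ and $j\ge-1$. We require that, for $j\ge0$,
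$$G_0(j)\ge1,\qquad G_t(j)\ge\frac{G_t(j-1)}{\beta},\qquad G_{t+1}(j)\ge\frac{G_t(j)+G_t(j-1)}2.\tag{4.1}$$
In particular $G_t(j)$ is non-decreasing in $j$.

**Hierarchical Weighted Majority Algorithm (*WMH*):** *The algorithm keeps a list of pairs $(V,w)$, where $V\subseteq F$ and $w\ge0$. Initially the only pair is $(F,1)$. Pairs with $V$ empty are always discarded. Let $t$ be $k$ minus the number of mistakes made so far.*

1. *While the list contains a pair $(V,w)$ such that no hierarchy of depth $h-1$ enforces $S(V)$, take the distribution $\nu$ given by Lemmas 2.3 and 2.4. Replace the pair by the pairs $(V_{\bar e},\,w\nu(e)/\beta)$ for $e\in S(V)$.*
2. *For each pair $(V,w)$, choose a hierarchy of depth $h-1$ that enforces $S(V)$. Give it weight $w\,(G_{t-1}(j)-G_{t-1}(j-1))$, where $j=\mathrm{opt}(V)$. Predict with the resulting vote, or with any hierarchy if all of these weights are zero.*
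3. *After a mistake on an example $e$, replace each $V$ by $V_e$.*

Step 1 terminates, because $\mathrm{opt}(V_{\bar e})<\mathrm{opt}(V)$ for $e\in S(V)$.

**Lemma 4.1:** *If $G_k(d)<1$, then WMH makes fewer than $k$ mistakes.*

**Proof.** The sum of $w$ over the pairs whose class contains the target is initially $1$. It does not decrease in Step 1, by (B), and it is unchanged in Step 3.

Let $\Psi=\sum w\,G_t(\mathrm{opt}(V))$, summed over the list. Initially $\Psi\le G_k(d)<1$. Step 1 does not increase $\Psi$, by the second inequality of (4.1).

Consider a mistake on $e$. At least half of the voting weight belongs to hierarchies that were wrong. For each of these $e\notin S(V)$, and so $\mathrm{opt}(V_e)<\mathrm{opt}(V)$. Writing $j=\mathrm{opt}(V)$, the new value of $\Psi$ is at most
$$\sum w\,G_{t-1}(j)-\frac12\sum w\,\big(G_{t-1}(j)-G_{t-1}(j-1)\big)\ \le\ \sum w\,G_t(j).$$
So $\Psi$ stays below $1$. After $k$ mistakes, however, we would have $t=0$, and the pairs containing the target would give $\Psi\ge1$. $\square$

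**Theorem 4.1:** *Let $h\ge2$ and $\beta=\beta_h$. Then the following hold.*

1. $\displaystyle P(d,h)\le d\,\frac{\log\frac1\beta}{\log\frac2{1+\beta}}$.
2. *If $\displaystyle 2^{-k}\sum_{i>d}\binom ki>d\,2^{3-h}$, then $P(d,h)<k$.*

**Proof.** For the first part, apply Lemma 4.1 with $G_t(j)=\beta^{-j}\left(\frac{1+\beta}2\right)^t$ and with $k$ the least integer above the stated bound.

For the second part, take $G_t(j)=\beta^{-j}\,2^{-t}\sum_{i\le j}\binom ti$. This satisfies (4.1) by Pascal's rule. The hypothesis gives
$$2^{-k}\sum_{i\le d}\binom ki<1-d(1-\beta)\le\beta^d,$$
so $G_k(d)<1$. $\square$

The coefficient of $d$ in the first part is the one that multiplies the number of anomalies in the bound for *WM* in [LW94]. It equals $1/\log_2\frac43<2.41$ for $h=2$, it is less than $2.19$ for $h=4$, and it is $2+O(2^{-h})$ in general. The second part, with $k=2d+1$, gives $P(d,h)\le2d$ whenever $h>\log_2d+4$.

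## 5 A Matching Lower Bound

For integers $j\ge0$ and $L$, define
$$I(j,L)=\sup_{\lambda\ge1}\ \log_2\left(\lambda^L\Big(\frac2{1+\lambda}\Big)^j\right).$$
This is the Chernoff exponent for at least $L$ heads in $j$ tosses of a fair coin. It equals $0$ if $L\le j/2$, and $j(1-H(L/j))$ if $j/2<L\le j$. It is infinite if $L>j$.

**Theorem 5.1:** *Let $k,h\ge1$ and $D\ge0$ be integers, and let $B=\lceil k^{1/3}\rceil$. If $I(k,D+1)\ge h+11B^2$, then there is a class $F$ with*
$$\mathrm{opt}(F)\le D+4B^2\qquad\text{and}\qquad\mathrm{opt}_h(F)\ge k.$$

Here is the idea. Each function encodes a word of $k$ letters, some of them bits and some of them names. A shallow hierarchy can be made to err once per letter, because it cannot predict $1$ on all names.

An unrestricted algorithm does predict $1$ on all names, and as long as this is correct it pays only for the bits that equal $1$. The label $0$ on a name will certify that a certain table of guesses is accurate for the target, and the algorithm then switches to that table. We place the names so that both methods cost at most about $D$, which can be as small as about $k/2$.

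**Words.** Put $J=h+11B^2$. Call a pair $(j,L)$ with $j\ge0$ *safe* if $I(j,L+1)\ge J$. Thus $(k,D)$ is safe, and every safe pair has $L\ge0$. Since $\left(\frac{1+\lambda}2\right)^2\ge\lambda\ge1$, we have for $u\ge0$:
$$\text{if }(j,L)\text{ is safe and }0\le j'\le j-2u,\text{ then }(j',L-u)\text{ is safe.}\tag{5.1}$$

The letters are the two bits and $N=2^{h+1}B^2$ *names*. A string of $i$ letters that contains $u$ ones has *state* $(k-i,D-u)$. A *word* is a string of $k$ letters written from left to right by the following rule.

> In state $(j,L)$ with $j\ge1$, write either bit if $(j-1,L-1)$ is safe. Otherwise write any name.

By (5.1), every prefix of a word has a safe state. In particular, a word has at most $D$ ones. The *pattern* of a string is obtained by replacing all names with one common symbol. The words have at most $2^k$ patterns.

The *height* of a prefix is its number of ones minus its number of zeros. A *record* is a bit that raises the height above all earlier heights, including the initial height $0$. The *lag* of a prefix is the greatest height reached so far minus the present height.

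**Lemma 5.1:** *Between any two names of a word there is a record.*

**Proof.** Let $(j,L)$ be the state just after the most recent record, or the initial state if there has been no record. Suppose that $u$ ones, $z$ zeros and $r\ge1$ names have been written since then, and that the word is not finished. As there has been no new record, $z\ge u$.

The present state is $(j',L-u)$ with $j'=j-u-z-r$. So $j'-1\le j-2(u+1)$, and $(j'-1,L-u-1)$ is safe by (5.1). Hence the next letter is a bit. $\square$

**Tables.** A *checkpoint* is a prefix of a word that is either empty, or ends in a bit and contains a multiple of $B$ bits. Each bit of a word is the $s$-th bit after $\pi$ for exactly one checkpoint $\pi$ of that word and one $s\in\{1,\dots,B\}$.

A *table* $T$ gives a guess $T(\pi,s)\in\{0,1\}$ for each checkpoint $\pi$ and each such $s$. The guess depends on $\pi$ only through its pattern.

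Let $\pi$ be a checkpoint of a word $w$. The *cost of $T$ after $\pi$* is the number of names of $w$ after $\pi$, plus the number of bits of $w$ after $\pi$ that $T$ guesses wrongly. The table is *good for $w$* if, for every checkpoint $\pi$ of $w$, this cost is at most $L$, where $(j,L)$ is the state of $\pi$. Otherwise it is *bad*. This depends only on the pattern of $w$.

**Lemma 5.2:** *There are tables $T_{r,a}$, one for each $r\in\{1,\dots,k\}$ and each name $a$, such that for every word fewer than $B^2$ of them are bad.*

**Proof.** For integers $\ell\ge0$, let
$$\varphi(\ell)=\max(0,1-\ell/B^2),\qquad\Phi(\ell)=\sum_{0\le i<\ell}\varphi(i).$$
Thus $0\le\Phi\le B^2$. Choose a random table whose entries are independent for distinct pairs of a pattern and an index $s$. Let $T(\pi,s)=1$ with probability $(1+\varphi(\ell))/2$, where $\ell$ is the lag of $\pi$.

Fix a word and one of its checkpoints $\pi$, with state $(j,L)$. Suppose that $\pi$ is followed by $n$ bits and $q$ names, so that $n+q=j$. We first bound the expected cost after $\pi$.

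For the $i$-th of these bits, put $\xi_i=1$ if it is a one and $\xi_i=-1$ otherwise. Let $\ell_i$ and $\ell_{i+1}$ be the lags just before and just after this bit; names do not change the lag. There are three cases.

- For a zero, $\ell_{i+1}=\ell_i+1$ and $\xi_i\varphi(\ell_i)=\Phi(\ell_i)-\Phi(\ell_{i+1})$.
- For a one that is not a record, $\ell_{i+1}=\ell_i-1$ and $\xi_i\varphi(\ell_i)\ge\Phi(\ell_i)-\Phi(\ell_{i+1})-1/B^2$.
- For a record, $\ell_i=\ell_{i+1}=0$ and $\xi_i\varphi(\ell_i)=1$.

The bit is guessed wrongly with probability $(1-\xi_i\varphi(\ell_i'))/2$, where $\ell'_i$ is the lag of its own checkpoint. Since $|\ell_i-\ell'_i|\le B-1$, we have $|\varphi(\ell_i)-\varphi(\ell'_i)|\le(B-1)/B^2$. By Lemma 5.1, at least $q-1$ of the $n$ bits are records. Summing, and using $k\le B^3$, we get
$$\sum_{i=1}^n\xi_i\varphi(\ell'_i)\ \ge\ (q-1)-B^2-\frac kB\ \ge\ q-3B^2.$$
The expected cost is therefore at most
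$$q+\frac n2-\frac{q-3B^2}2=\frac j2+\frac{3B^2}2.$$

The cost is a sum of $j$ independent $\{0,1\}$-valued variables, with each name contributing the constant $1$. Let their means be $p_1,\dots,p_j$. For $\lambda\ge1$ put $c=(1+\lambda)/2$, and note that $0\le(\lambda-1)/c\le2$. Then
$$\mathbf E\big(\lambda^{\text{cost}}\big)=\prod_{i=1}^j c\left(1+\frac{\lambda-1}c\Big(p_i-\frac12\Big)\right)\le c^j\exp\left(\frac{\lambda-1}c\sum_i\Big(p_i-\frac12\Big)\right)\le c^je^{3B^2}.$$
By Markov's inequality and the safety of $(j,L)$, the cost exceeds $L$ with probability at most $e^{3B^2}2^{-J}$. A word has at most $B^2+1\le2^{B^2}$ checkpoints. So the table is bad for it with probability at most $2^{6B^2-J}$.

Now choose the $kN$ tables independently. We have $kN\le2^{h+1}B^5\le2^{h+3B^2}$. The probability that some pattern has at least $B^2$ bad tables is thus at most
$$2^k\left(2^{h+3B^2}\,2^{6B^2-J}\right)^{B^2}=2^{k-2B^4}<1.\qquad\square$$

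**Proof of Theorem 5.1.** Fix tables as in Lemma 5.2. The domain consists of the *bit instances* $(\pi,s)$ and the *name instances* $[r,a]$. For each word $w$, the class $F$ contains the function $f_w$ defined as follows:

- $f_w(\pi,s)=1$ if and only if $\pi$ is a prefix of $w$, and the $s$-th bit of $w$ after $\pi$ exists and is a one;
- $f_w[r,a]=1$ if and only if the $r$-th name of $w$ exists and is $a$, or $T_{r,a}$ is bad for $w$.

We first show that $\mathrm{opt}_h(F)\ge k$. The adversary writes a word, one letter per trial. If the next letter is to be a bit, it presents the corresponding bit instance and chooses the bit to contradict the prediction.

Suppose that the next letter is to be the $r$-th name. Every function is $1$ on at most $B^2<2^{-h}N$ of the instances $[r,a]$. By Lemma 2.1, the current hierarchy is $0$ on one of them. The adversary presents that instance with label $1$ and writes its name. The algorithm thus makes $k$ mistakes, and all the trials are consistent with $f_w$ for the completed word $w$.

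We next give an unrestricted algorithm. Let the target be $f_w$. The algorithm keeps a checkpoint $\pi$ that it knows to be a prefix of $w$, initially the empty one. Whenever it sees the label $1$ on some $(\pi',s)$ with $\pi'$ longer than $\pi$, it replaces $\pi$ by $\pi'$.

The algorithm knows the labels of the following instances, and predicts them correctly:

- instances that it has already seen;
- instances $(\pi',s)$ such that $\pi$ is not a prefix of $\pi'$;
- instances $[r,a]$ such that $a$ is the $r$-th name of $\pi$.

On all other instances it works in two phases.

In the first phase it predicts $0$ on bit instances and $1$ on name instances. The phase ends with the first mistake on a name instance. The mistakes on bit instances correspond to distinct ones of $w$, so if the phase never ends there are at most $D$ mistakes.

Suppose that the phase ends on $[r,a]$. The label was $0$, so the table $T=T_{r,a}$ is good for $w$. Let $\pi_0$ be the checkpoint held at this time, and let $u$ be its number of ones. Each earlier mistake corresponds to a one in $\pi_0$ or among the next $B$ bits. So the first phase has at most $u+B+1$ mistakes.

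In the second phase the algorithm predicts $T(\pi,s)$ on $(\pi,s)$, where $\pi$ is its current checkpoint, and it predicts $0$ elsewhere. Its mistakes are of four kinds.

1. The instance corresponds to a name of $w$ after $\pi_0$, or to a bit after $\pi_0$ that $T$ guesses wrongly. Since $T$ is good, there are at most $D-u$ of these.
2. The instance is a name instance whose table is bad for $w$. There are at most $B^2-1$ of these.
3. The instance is $(\pi',s)$, where $\pi'$ properly extends $\pi$. The label is then $1$ and the checkpoint advances, which can happen at most $B^2$ times.
4. The instance is $(\pi,s)$, and $w$ has fewer than $s$ bits after $\pi$. Then $\pi$ is the last checkpoint of $w$, so there are at most $B$ of these.

The two phases together have at most $D+2B^2+2B\le D+4B^2$ mistakes. $\square$

We can now prove the main result.

**Theorem 5.2:** *Let $h=h(d)\ge1$ satisfy $h/d\to\alpha\in[0,1]$ as $d\to\infty$. Then $\liminf P(d,h)/d\ge\kappa(\alpha)$. If also $h\to\infty$, then*
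$$\lim_{d\to\infty}\frac{P(d,h)}d=\kappa(\alpha).$$

**Proof.** The lower bound is trivial for $\alpha=1$. Otherwise fix $c$ with $1<c<\kappa(\alpha)$, and put $k=\lfloor cd\rfloor$, $B=\lceil k^{1/3}\rceil$ and $D=d-4B^2$. Then $I(k,D+1)/d\to\theta(c)>\alpha$, whereas $(h+11B^2)/d\to\alpha$. So for large $d$, Theorem 5.1 gives $P(d,h)\ge k$.

For $\alpha=0$, the upper bound follows from the first part of Theorem 4.1. For $\alpha>0$, fix $c$ with $\kappa(\alpha)<c<2$ and put $k=\lfloor cd\rfloor$. Then
$$2^{-k}\binom k{d+1}=2^{-(\theta(c)+o(1))d}.$$
Since $\theta(c)<\alpha$, this exceeds $d\,2^{3-h}$ for large $d$. The second part of Theorem 4.1 gives $P(d,h)<k$. $\square$

## 6 A Single Vote

In this section we show that the loss of a single vote is bounded, but is strictly greater than a factor of two.

**Theorem 6.1:** $P(d,1)\le d\,\log7/\log\frac{14}9\le4.41\,d$.

**Proof.** We modify *WMH*, taking $\beta=1/7$. In Step 1, split a pair $(V,w)$ whenever (B) holds for $S(V)$. Every remaining pair then has a distribution $\mu_V$ as in (A). Let $\Psi=\sum w\,\beta^{-\mathrm{opt}(V)}$. Predict with the single vote whose weights are the mixture of the $\mu_V$, each taken in proportion to its term of $\Psi$.

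As before, splitting does not increase $\Psi$, and the pairs that contain the target keep $\Psi\ge1$.

Consider a mistake on $e$, and let $q$ be the fraction of $\Psi$ that comes from pairs with $e\in S(V)$. The functions satisfying $e$ carry at least the fraction $q(1-\beta)$ of the vote, so $q(1-\beta)\le\frac12$. Step 3 therefore multiplies $\Psi$ by at most
$$q+(1-q)\beta\le\tfrac12+\beta=\tfrac9{14}.$$
After $m$ mistakes we have $1\le7^d(9/14)^m$. $\square$

**Theorem 6.2:** *For every sufficiently large multiple $k$ of $3$, there is a class $F$ with $\mathrm{opt}_1(F)\ge k$ and $\mathrm{opt}(F)\le k\log_2\frac43+O(k^{2/3})$. Consequently*
$$\liminf_{d\to\infty}\frac{P(d,1)}d\ge\frac1{\log_2\frac43}>2.40.$$

**Proof.** The domain has $k$ rows of $N=2k+3$ instances each. A *path* consists of one instance from each row, and a *base set* consists of $k$ instances from each row. Put
$$R=1-H(1/3),\qquad M=\lceil k^32^{Rk}\rceil,\qquad u=\lceil k^{2/3}\rceil,\qquad s=\lceil\log_2(5M)\rceil+u.$$
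For large $k$ we have $s\le k$. We claim that there is a list of $M$ base sets with two properties.

1. For every path, some base set in the list contains all but $k/3$ of its instances.
2. Every set of $s$ instances is disjoint from fewer than $u$ base sets in the list.

Choose the base sets independently and uniformly, and let $p=k/N$. Both $(2p)^{-k}$ and $(2(1-p))^k$ are at most $e^{3/2}<5$.

A base set misses exactly $k/3$ instances of a given path with probability at least
$$\binom k{k/3}p^k\ge\frac{2^{-Rk}}{5(k+1)}.$$
So the first property fails with probability at most $N^k\exp\big(-k^3/(5(k+1))\big)$.

A base set avoids $s$ given instances with probability at most $(1-p)^s\le5\cdot2^{-s}$. So the second property fails with probability at most
$$(kN)^s\,(5M2^{-s})^u\le(kN)^k\,2^{-u^2}.$$
Both failure probabilities tend to zero, which proves the claim.

Let $F$ consist of the indicator functions of the sets $Z\cup E$, where $Z$ is in the list and $E$ has at most $k/3$ instances, no two in the same row.

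Every function is $1$ on at most $k+1<N/2$ instances of each row. By Lemma 2.1, in trial $i$ the adversary can find an instance of row $i$ on which the vote is $0$, and give it the label $1$. These instances form a path, so by the first property the trials are consistent with a member of $F$. Thus $\mathrm{opt}_1(F)\ge k$.

An unrestricted algorithm keeps the base sets that contain no instance seen with label $0$. It predicts $1$ exactly on the instances that lie in a surviving base set or have been seen with label $1$. If the target is $Z\cup E$, then $Z$ survives. So every mistake with label $1$ is on a new member of $E$, and there are at most $k/3$ of these.

Every mistake with label $0$ is on a new instance and removes a surviving base set. After $s$ such mistakes fewer than $u$ base sets survive, so there are at most $s+u$ of them. The total is at most $(R+\frac13)k+O(k^{2/3})$, and $R+\frac13=\log_2\frac43$. $\square$

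## 7 Conclusion

We have compared algorithms that predict by levels of weighted voting with the best deterministic algorithm for the same class. Table 7.1 collects the bounds.

| Depth $h$ | Lower bound on $P(d,h)$ | Upper bound on $P(d,h)$ | Theorems |
|---|---|---|---|
| $1$ | $2.40\,d$ for large $d$ | $4.41\,d$ | 6.1, 6.2 |
| $2$ | $(2-o(1))d$ | $2.41\,d$ | 4.1, 5.2 |
| fixed $h\ge2$ | $(2-o(1))d$ | $(2+O(2^{-h}))d$ | 4.1, 5.2 |
| $h\to\infty$, $h=o(d)$ | $(2-o(1))d$ | $(2+o(1))d$ | 5.2 |
| $h\sim\alpha d$, $0<\alpha\le1$ | $(\kappa(\alpha)-o(1))d$ | $(\kappa(\alpha)+o(1))d$ | 5.2 |
| $h\ge d+1$ | $d$ | $d$ | 3.1 |

Table 7.1: Mistake bounds by depth, for classes with $\mathrm{opt}(F)\le d$

Several questions remain. We have not found the exact constant for any fixed depth. Our bounds show that four levels are strictly better than one in the worst case, but they just fail to show this for two levels: the lower bound for one level and the upper bound for two are both $1/\log_2\frac43$.

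Our algorithms use wide hierarchies and are not computationally efficient. It would be interesting to know how much width is really needed. Finally, the lower bounds apply to the recursive update rule suggested in [LW94], but the upper bounds use other rules. We do not know how close that rule can come to them.

## References

[BP75] K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, 143:165–174, 1975.

[CFHW96] N. Cesa-Bianchi, Y. Freund, D. P. Helmbold, and M. K. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 25:71–110, 1996.

[CM26] Z. Chase and I. Mehalel. Optimal randomized proper online learning. arXiv:2609.21445, 2026.

[Fis71] P. C. Fishburn. The theory of representative majority decision. *Econometrica*, 39:273–284, 1971.

[Fis75] P. C. Fishburn. Three-valued representative systems. *Mathematical Systems Theory*, 9, 1975.

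[HLM21] S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *Proceedings of the 34th Conference on Learning Theory*, 2021. arXiv:2102.01646.

[Kei84] H. Keiding. Heights of simple games. *International Journal of Game Theory*, 13, 1984.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994. Numbering refers to Technical Report UCSC-CRL-91-28, revised 1992.

[MMM25] M. Malliaris, O. Medrano Martín del Campo, and S. Moran. Epsilon-saturation for stable graphs and Littlestone classes. arXiv:2508.21807, 2025.
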